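# DIMENSION-FREE DETERMINISTIC COMPLEXITY BOUNDS FOR ALMOST DEGENERATE NONLINEAR PROGRAMS WITH QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of function and gradient evaluations needed to solve a nonlinear program with $m$ constraints, starting within distance $r$ of a solution that satisfies the quadratic growth condition. No constraint qualification or Lagrange multiplier is assumed. Let $\sigma$ be the growth constant, $L$ a bound on the Hessians, and $M$ their Lipschitz constant, all valid within distance $6r$ of the solution, and let $\kappa=L/\sigma\ge2$. If $Mr\le10^{-5}\sigma/\kappa^2$, a deterministic algorithm that is given $\sigma,L,r$ reaches error $\varepsilon r$ after

$$O\Big(m^3\sqrt\kappa\,\log(m\kappa)\,\big[(35\kappa)^{6k}+\log(1/\varepsilon)\big]\Big)$$

evaluations, for any number of variables. Here $k\le m+1$ is a numerical rank deficiency of the gradients at the starting point. The algorithm uses exact arithmetic and solves quadratic subproblems in at most $6m+2$ variables globally. Conversely, for $k\ge7$ and $\kappa\ge(40k)^6$, every deterministic first-order method needs $\kappa^{\Omega(k)}$ evaluations in the worst case, even for quadratic data with a nonempty, unbounded Lagrange multiplier set.

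**1. Introduction.** We consider the nonlinear program

$$\min_x f(x)\quad\text{subject to } g_i(x)\le0,\quad i=1,\dots,m,\tag{1.1}$$

where $x\in\mathsf R^n$ and $m\ge1$, near a feasible point $x^*$ that satisfies the quadratic growth condition

$$\max\{f(x)-f(x^*),g_1(x),\dots,g_m(x)\}\ge\sigma\|x-x^*\|^2.\tag{1.2}$$

Anitescu [2] showed that if a Lagrange multiplier exists, then for large $c$ the program

$$\min_{x,\zeta} f(x)+c\zeta\quad\text{subject to } g_i(x)\le\zeta,\ \ i=1,\dots,m,\quad\zeta\ge0\tag{1.3}$$

has quadratic growth and bounded multipliers. It can therefore be solved locally, at a linear rate, from first-order information.

One motivation given in [2] is that large programs are often *almost* degenerate: their constraint gradients are nearly dependent. A convergence theorem for each fixed program does not settle this case, because its neighborhood may shrink to a point as the program approaches a degenerate one. Section 2 shows that this happens to (1.3) for every choice of $c$. What is needed is a neighborhood and a cost controlled by the constant in (1.2) and the smoothness of the data. For large programs, the cost should also be independent of $n$.

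We prove that such a guarantee exists under the assumptions of Section 1.2, which require Lipschitz Hessians, known constants, and an explicit bound on the starting distance.

- A deterministic method attains the evaluation bound in the abstract (Theorem 4.2). Near degeneracy contributes an additive term that does not depend on the accuracy. The cost of each further digit is that of accelerated methods for strongly convex functions, up to a factor $O(m^3\log(m\kappa))$.
- For deterministic methods, and for $\kappa$ large relative to $k\ge7$, an additive term $\kappa^{\Omega(k)}$ is unavoidable (Theorem 5.2). The hard programs satisfy all the assumptions of [2].

The upper bound combines two facts. First, although (1.2) does not provide a locally convex augmented Lagrangian, some Lagrangian is strongly convex in all but $m$ directions. Second, the part of $x^*-x$ in the remaining directions cannot be hidden from the gradients. If it were, reversing its sign would produce a second near-solution, contrary to (1.2).

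**1.1. Previous Work and Framework.** The results of [1, 2, 3] use (1.2) and hold in unspecified neighborhoods. Stabilized sequential quadratic programming [18] and the augmented Lagrangian method [10] converge locally under a stronger second-order condition, in which one multiplier serves all critical directions. Explicit linear rates are known in terms of an error bound constant [9], or of a lower bound on the singular values of the constraint Jacobian [8]. Neither quantity is controlled by (1.2). We know of no published dimension-free first-order bound that depends only on $m$ and the growth and smoothness constants.

Quadratic programs with a fixed number of quadratic constraints, one of them ellipsoidal, can be solved to any accuracy in polynomial time [5, 11], using the full matrices. For one constraint there are randomized methods based on matrix-vector products [6, 12, 13]. Their general guarantees contain a factor $\log n$, which is necessary even for eigenvector computation [16]. Condition (1.2) lets us dispense with both this factor and randomization.

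An *evaluation* returns the values and gradients of $f,g_1,\dots,g_m$ at one point. A *deterministic first-order method* chooses each evaluation point, and its output, as a function of its input and the earlier answers. As in [15], we count evaluations and assume exact arithmetic. In this model, order $\sqrt\kappa\log(1/\varepsilon)$ evaluations are already necessary for unconstrained strongly convex quadratics when $\kappa$ and $n$ are large [15].

Several of our tools come from earlier work. Lemma 2.1 is a form of Arutyunov's index theorem [4], and we include a short proof. The reflection in Lemma 3.2 is suggested by the nonuniqueness of solutions in the hard case of the trust-region problem [14]. The use of an accelerated iteration that either succeeds or exhibits low curvature follows [7]. The lower bounds on evaluations use resisting oracles [15].

**1.2. Assumptions.** Let $\mathcal B$ be the closed ball of radius $6r$ about $x^*$.

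1. The point $x^*$ is feasible, and (1.2) holds on $\mathcal B$.
2. The functions $f,g_i$ are twice continuously differentiable near $\mathcal B$. On $\mathcal B$ their Hessians have norm at most $L$ and are Lipschitz with constant $M$. We take $\kappa=L/\sigma\ge2$.
3. We are given $\sigma,L,r$ and a point $x^0$ such that

$$\|x^0-x^*\|\le r,\qquad Mr\le10^{-5}\sigma/\kappa^2.\tag{1.4}$$

No bound on the gradients is assumed. If the data are quadratic and (1.2) holds everywhere, then $r$ may be arbitrarily large.

**1.3. Notation.** Unmarked norms are Euclidean or spectral.

- We write $g_0=f-f(x^*)$, so that $g_i(x^*)\le0$ for $i=0,\dots,m$.
- The unit simplex in $\mathsf R^{m+1}$ is $\Delta$, and $\mathcal L(x,\lambda)=\sum_{i=0}^m\lambda_ig_i(x)$.
- The matrix $J$ has columns $\nabla g_0(x^0),\dots,\nabla g_m(x^0)$.
- The *numerical rank deficiency* $k\le m+1$ is the number of eigenvalues of $J^TJ$ below $\beta^2$, where $\beta=4\cdot10^4\sqrt{m+1}\,\kappa^3Lr$.

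In the lemmas and algorithms of Sections 2–4 we divide the data by $L$. Then

$$L=1,\qquad\sigma=1/\kappa\le\tfrac12,\qquad 10Mr\le\nu:=10^{-4}\sigma^3.\tag{1.5}$$

**2. Multiplier Sets of the Almost Degenerate Problem.** We first single out a generalized multiplier, and then construct a finite list that contains an approximation to it.

LEMMA 2.1. *There is $\lambda^*\in\Delta$ such that $\nabla_x\mathcal L(x^*,\lambda^*)=0$ and $\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ has at most $m$ eigenvalues below $3\sigma/2$.*

**Proof** Put $h_i(x)=g_i(x)-\frac{3\sigma}4\|x-x^*\|^2$, and let $y_j$ minimize $\sum_{i=0}^m\exp(jh_i)$ on $\mathcal B$. Comparison with $x^*$ and (1.2) give

$$\exp\big(j\sigma\|y_j-x^*\|^2/4\big)\le m+1.$$

Thus $y_j\to x^*$, and $y_j$ is interior for large $j$. Let $\lambda^j\in\Delta$ have components proportional to $\exp(jh_i(y_j))$. The optimality conditions at $y_j$ are

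$$\sum_i\lambda_i^j\nabla h_i=0,\qquad\sum_i\lambda^j_i\nabla^2h_i+j\sum_i\lambda^j_i\nabla h_i\nabla h_i^T\succeq0.$$

The first relation makes the $m+1$ gradients dependent, so the last sum has rank at most $m$. Hence $\sum_i\lambda_i^j\nabla^2h_i(y_j)$ has at most $m$ negative eigenvalues. This property passes to the limit, and any accumulation point of $\lambda^j$ proves the lemma. $\diamond$

Define

$$\Lambda=\{\lambda\in\Delta\mid\|J\lambda\|\le r\}.$$

Let $\mathcal N$ be a maximal subset of $\Lambda$ whose elements are more than $\nu$ apart in $\|\cdot\|_1$, and let $N=|\mathcal N|$. We call $\lambda\in\Delta$ *good* if $\|\lambda-\lambda^*\|_1\le\nu$.

LEMMA 2.2. *The list $\mathcal N$ contains a good element, and $N\le(35\kappa)^{3k}$.*

**Proof** The gradient of $\mathcal L(\cdot,\lambda^*)$ is 1-Lipschitz and vanishes at $x^*$. Therefore $\lambda^*\in\Lambda$, and maximality gives a good element.

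Project $\Lambda$ orthogonally onto the $k$-dimensional spectral subspace of $J^TJ$ for the eigenvalues below $\beta^2$. Each point moves by at most $\sqrt{m+1}\,r/\beta=\nu/4$ in $\|\cdot\|_1$. Within that subspace, the $\|\cdot\|_1$-balls of radius $\nu/4$ about the projections of $\mathcal N$ are disjoint and lie in a ball of radius $1+\nu/2$. Comparing volumes gives $N\le(2+4/\nu)^k\le(35\kappa)^{3k}$. $\diamond$

**Example** For $s>0$, consider

$$f(x)=2sx-x^2,\qquad g_1(x)=x^2-sx,\qquad g_2(x)=sx-x^2.$$

Since $f+2g_1=x^2$, condition (1.2) holds everywhere with $x^*=0$ and $\sigma=1/3$. Also $L=2$, $M=0$, and the Lagrange multiplier set is $\{\mu\ge0\mid\mu_1-\mu_2=2\}$. None of these depends on $s$. Eliminating $\zeta$ from (1.3) leaves the function

$$s^2-(x-s)^2+c\,|x|\,|x-s|,$$

which has a strict local minimum at $x=s$ for every $c>0$. No penalty parameter therefore removes spurious minima from a neighborhood determined by these constants.

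**3. The Quadratic Growth Condition and a Small Subspace.** Fix $x$ with $\|x-x^*\|\le3r$, and put

$$e=x^*-x,\qquad B=\operatorname{span}\{\nabla g_0(x),\dots,\nabla g_m(x)\}.$$

We construct a subspace of dimension at most $6m+2$ that contains $B$ and nearly contains $e$.

A *product* is a request for $A_0u,\dots,A_mu$, where the $A_i$ approximate the Hessians. The first lemma allows us to treat differences of gradients as exact products.

LEMMA 3.1. *Any adaptive sequence of at most $T$ products can be answered with $T+1$ evaluations, in such a way that all answers are exact for symmetric matrices $A_i$ satisfying*

$$\|A_i-\nabla^2g_i(y)\|\le\nu\qquad\text{for all } y\in\mathcal B,\ i=0,\dots,m.\tag{3.1}$$

*In particular, $\|A_i\|\le2$.*

**Proof** Orthonormalize the requested vectors as they arrive, obtaining $u_1,u_2,\dots$. It suffices to answer for these and extend linearly. Let $P_t$ project onto $\{u_1,\dots,u_{t-1}\}^\perp$, and let $h=r/(2T)$. For each $i$, one evaluation at $x+hu_t$ gives

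$$y_t=\frac{\nabla g_i(x+hu_t)-\nabla g_i(x)}h=\nabla^2g_i(x)u_t+\xi_t,\qquad\|\xi_t\|\le Mh/2.$$

Answer with $P_ty_t+\sum_{s<t}(u_t^Ty_s)u_s$. Direct multiplication shows that this equals $A_iu_t$, where

$$A_i=\nabla^2g_i(x)+\sum_s\big[P_s\xi_su_s^T+u_s\xi_s^TP_s-(u_s^T\xi_s)u_su_s^T\big]$$

and the sum runs over the whole sequence. The sum has norm at most $3TMh/2\le Mr$. Since $\|x-y\|\le9r$ on $\mathcal B$, (3.1) follows from (1.5). $\diamond$

For $\lambda\in\Delta$ write $H=\sum_i\lambda_iA_i$. The next lemma contains the two facts described in the introduction.

LEMMA 3.2. *Let (3.1) hold.*

(i) *If $\lambda$ is good, then $H$ has at most $m$ eigenvalues below $\sigma$, and $\operatorname{dist}(He,B)\le2\nu\|e\|$.*

(ii) *If $w$ is the orthogonal projection of $e$ onto a subspace of $B^\perp$, then*

$$\sigma\|w\|^2\le\max_{0\le i\le m}|w^TA_i(e-w)|+\nu\|e\|\|w\|.\tag{3.2}$$

**Proof** For good $\lambda$ we have $\|H-\nabla^2_{xx}\mathcal L(y,\lambda^*)\|\le2\nu\le\sigma/2$ on $\mathcal B$. Lemma 2.1 gives the eigenvalue claim. It also gives

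$$\int_0^1\nabla^2_{xx}\mathcal L(x+te,\lambda^*)\,e\,dt=-\nabla_x\mathcal L(x,\lambda^*)\in B,$$

which completes the proof of (i).

In (ii), both $\|w\|$ and $\|e-w\|$ are at most $\|e\|\le3r$. Thus $x^*-2w\in\mathcal B$, and (1.2) supplies an index $i$ with $g_i(x^*-2w)\ge4\sigma\|w\|^2$. Expand $g_i$ about the midpoint $y=x^*-w$. The terms $\frac12w^TA_iw$ cancel, so

$$4\sigma\|w\|^2\le g_i(y-w)-g_i(y+w)\le-2\nabla g_i(y)^Tw+\nu\|w\|^2.$$

By (3.1), $\nabla g_i(y)$ is within $\nu\|e\|$ of $\nabla g_i(x)+A_i(e-w)$. Since $\nabla g_i(x)^Tw=0$ and $\nu\le2\sigma$, (3.2) follows. $\diamond$

We next describe a curvature test. Let $\mathcal T_p$ be the Chebyshev polynomial of degree $p$, and define

$$\varphi(t)=\mathcal T_p\Big(\frac{2+\sigma/2-2t}{2-\sigma/2}\Big),\qquad\psi(t)=\frac{1-\varphi(t)/\varphi(0)}t,\qquad\Gamma=\varphi(\sigma/4).$$

Both $\varphi$ and $\psi$ are polynomials. The roots of $\varphi$ lie in $[\sigma/2,2]$, and $|\varphi|\le1$ on that interval. To its left, $\varphi$ is positive and decreasing, and $\Gamma\ge\frac12(1+\sqrt{\sigma/2})^p$. We can therefore choose $p=O(\sqrt\kappa\log(m\kappa))$, $p\ge1$, such that

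$$\frac{12p}{\sigma^2\Gamma}\le\eta:=\frac{\nu}{2\sqrt{6m+2}}.\tag{3.3}$$

Let $G$ be symmetric with $\|G\|\le2$. To *test* a vector $b$, compute $v=\varphi(G)b$ and $y=\psi(G)b$. The test *passes* if $v^TGv\ge\sigma\|v\|^2$, and *fails* otherwise.

For the analysis, let $\Pi$ be the spectral projector of $G$ for the eigenvalues below $\sigma/4$. Let $G^\sharp$ be zero on the range of $\Pi$ and the inverse of $G$ on its orthogonal complement. Thus $\|G^\sharp\|\le4/\sigma$ and $G^\sharp G=I-\Pi$.

LEMMA 3.3. *If the test of $b$ passes, then $\|\Pi b\|\le\eta\|b\|$ and $\|y-G^\sharp b\|\le\eta\|b\|$.*

**Proof** Split $v=v'+v''$, where $v'$ belongs to the eigenvalues below $\sigma/2$. Then $\|v''\|\le\|b\|$, and

$$0\le v^T(G-\sigma I)v\le-\tfrac\sigma2\|v'\|^2+2\|b\|^2.$$

Hence $\|v\|\le3\|b\|/\sigma$. Since $\varphi\ge\Gamma$ on $(-\infty,\sigma/4]$, we obtain $\|\Pi b\|\le\|v\|/\Gamma\le\eta\|b\|$.

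For $t\ge\sigma/4$ we have $|\psi(t)-1/t|\le4|\varphi(t)|/(\sigma\Gamma)$. For $t<\sigma/4$ we have $\psi(t)=-\varphi'(\xi)/\varphi(0)$, with $\xi$ between $0$ and $t$. Every root of $\varphi$ is at least $\sigma/4$ from $\xi$, so

$$|\varphi'(\xi)|\le\frac{4p}\sigma\varphi(\xi)\le\frac{4p}\sigma\max\{\varphi(0),\varphi(t)\}\le\frac{4p}{\sigma\Gamma}\varphi(0)\varphi(t).$$

The two cases together give $\|y-G^\sharp b\|\le4p\|v\|/(\sigma\Gamma)$. Now apply (3.3). $\diamond$

Given $x$ and $\lambda$, the subspace is constructed as follows.

1. Set $S=B$.
2. Let $P$ project orthogonally onto $S^\perp$, and let $G$ be the restriction of $PH$ to $S^\perp$.
3. For each $u$ in an orthonormal basis of $S$, test $PHu$. Let $V$ be spanned by $S$ and the resulting vectors $y$.
4. For each $u$ in an orthonormal basis of $V$ and each $i=0,\dots,m$, test $PA_iu$.
5. If all these tests pass, return $V$. Otherwise take the vector $v$ of one failed test, replace $S$ by $S+\operatorname{span}\{v,Hv\}$, and go to step 2. If this would be enlargement number $m+1$, stop without a subspace.

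For every $\lambda$ we have $\dim S\le3m+1$ and $\dim V\le6m+2$. Forming and testing a vector takes at most $p+2$ products, which also determine $Hv$. The total number of products is thus at most

$$T=(m+1)(m+2)(6m+2)(p+2)=O\big(m^3\sqrt\kappa\log(m\kappa)\big).\tag{3.4}$$

We answer them by Lemma 3.1.

THEOREM 3.4. *Under the assumptions of Section 1.2, if $\|x-x^*\|\le3r$ and $\lambda$ is good, the construction returns a subspace $V\supset B$ with*

$$\operatorname{dist}(e,V)\le\frac{\|e\|}{300\kappa}.$$

**Proof** The vectors $v$ selected in step 5 satisfy $v^THv<\sigma\|v\|^2$. Each is orthogonal to the earlier ones and to their images under $H$. Hence $H-\sigma I$ is negative definite on their span. By Lemma 3.2(i) there are at most $m$ of them, and a subspace is returned.

Consider the last pass, in which all tests pass. Put $e_S=e-Pe$ and $w=\Pi Pe$. Since $GPe=PHe-PHe_S$,

$$e-w=e_S+G^\sharp GPe=e_S-G^\sharp PHe_S+G^\sharp PHe.\tag{3.5}$$

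Because $B\subset S$, Lemma 3.2(i) gives $\|PHe\|\le2\nu\|e\|$. The last term of (3.5) therefore has norm at most $8\nu\|e\|/\sigma$.

Expand $e_S$ in the basis of step 3. The absolute values of its coefficients sum to at most $\sqrt{6m+2}\,\|e\|$, and each tested vector has norm at most 2. By Lemma 3.3, $G^\sharp PHe_S$ is within $\nu\|e\|$ of $V$. Consequently the projection $u$ of $e-w$ onto $V$ satisfies

$$\|e-w-u\|\le9\nu\|e\|/\sigma,\qquad\|u\|\le\|e\|.\tag{3.6}$$

Expanding $u$ in the basis of step 4 gives, in the same way, $\|\Pi PA_iu\|\le\nu\|e\|$ for every $i$. Since $w$ lies in the range of $\Pi$,

$$|w^TA_i(e-w)|\le(\nu+18\nu/\sigma)\|e\|\|w\|.$$

Lemma 3.2(ii) now yields $\|w\|\le20\nu\|e\|/\sigma^2$. Together with (3.6), this gives

$$\|e-u\|\le29\nu\|e\|/\sigma^2\le\sigma\|e\|/300.\qquad\diamond$$

**4. An Algorithm for Almost Degenerate Problems.** A *step at $x$ with $\lambda$* constructs $V$ and computes a global solution $d$ of

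$$\min_{d\in V,\ \|d\|\le3r}q_0(d)\quad\text{subject to } q_i(d)\le0,\quad i=1,\dots,m,\tag{4.1}$$

where

$$q_i(d)=g_i(x)+\nabla g_i(x)^Td+\tfrac12d^TA_id-\tfrac\sigma{50}\|d\|^2.$$

The last term relaxes the model in proportion to the squared step length, so no estimate of $\|e\|$ is required. The products needed to form (4.1) were computed in step 4 of the construction. The step is *void* if no subspace is returned or (4.1) is infeasible.

A *full step* at $x$ makes a step with every element of a list and selects one with the least optimal value. The unknown constant $f(x^*)$ in $q_0$ affects neither (4.1) nor this comparison.

LEMMA 4.1. *Let $\|x-x^*\|\le3r$. A step with a good $\lambda$, or a full step over a list containing one, returns $d$ with $\|d-e\|\le\|d\|/5$. In particular,*

$$\tfrac45\|d\|\le\|x-x^*\|\le\tfrac65\|d\|,\qquad\|x+d-x^*\|\le\tfrac14\|x-x^*\|.\tag{4.2}$$

**Proof** Let $\lambda$ be good, and let $d^*$ be the projection of $e$ onto $V$. Then $\|d^*\|\le3r$. Since $B\subset V$, the vectors $d^*$ and $e$ give the same linear terms. Theorem 3.4 implies

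$$\|d^*\|^2\ge\tfrac12\|e\|^2,\qquad\tfrac12\big|e^TA_ie-(d^*)^TA_id^*\big|\le\tfrac\sigma{150}\|e\|^2.$$

Using (3.1), we find

$$q_i(d^*)\le g_i(x^*)+\Big(\frac\nu2+\frac\sigma{150}-\frac\sigma{100}\Big)\|e\|^2\le0,\qquad i=0,\dots,m.$$

Thus (4.1) is feasible and has nonpositive optimal value.

In either case of the lemma, the returned $d$ therefore satisfies $q_i(d)\le0$ for $i=0,\dots,m$, with the matrices of the step that produced it. Those matrices satisfy (3.1), and $x+d\in\mathcal B$. By (1.2),

$$\sigma\|d-e\|^2\le\max_ig_i(x+d)\le\Big(\frac\sigma{50}+\frac\nu2\Big)\|d\|^2\le\frac\sigma{25}\|d\|^2.$$

The triangle inequality gives (4.2). $\diamond$

Repeated full steps already converge Q-linearly, but each costs $N$ steps. We can do better because the same multiplier is good at every distance from $x^*$, and because a full step measures that distance by (4.2).

1. Form the list $\mathcal N$, and let $N$ be its initial size. Set $x=x^0$, and let $\delta$ be the length of a full step at $x$.
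2. If $\delta\le5\varepsilon r/6$, return $x$.
3. Let $\lambda$ be the first element of the list. Starting from $z=x$, make $N+1$ successive steps $z\leftarrow z+d$ with $\lambda$. If a step is void or produces $\|z-x^0\|>2r$, delete $\lambda$ from the list and go to step 2.
4. Let $\delta'$ be the length of a full step at $z$. If $\delta'\le4^{-N}\delta$, set $x=z$ and $\delta=\delta'$. Otherwise delete $\lambda$. Go to step 2.

Our main result is the following.

THEOREM 4.2. *Under the assumptions of Section 1.2, for every $\varepsilon\in(0,1)$ and every $n$, the algorithm returns $x$ with $\|x-x^*\|\le\varepsilon r$ after*

$$O\Big(m^3\sqrt\kappa\,\log(m\kappa)\,\big[(35\kappa)^{6k}+\log(1/\varepsilon)\big]\Big)$$

*evaluations. The implied constant is absolute.*

**Proof** Fix a good element of $\mathcal N$. We claim that whenever step 2 is reached, this element is still in the list, $\|x-x^*\|\le r$, and

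$$\tfrac45\delta\le\|x-x^*\|\le\tfrac65\delta.$$

This holds initially by Lemma 4.1. Suppose that it holds at the start of a round. All steps of the round are made within $2r$ of $x^0$, hence within $3r$ of $x^*$. Lemma 4.1 thus applies to the full step at $z$. If $z$ is accepted, then

$$\|z-x^*\|\le\tfrac65\,4^{-N}\delta\le\tfrac32\,4^{-N}\|x-x^*\|\le r.$$

If the round uses the good element, no step is void, and all iterates stay within $r$ of $x^*$, hence within $2r$ of $x^0$. Moreover,

$$\delta'\le\tfrac54\,4^{-N-1}\|x-x^*\|\le4^{-N}\delta.$$

The good element is therefore not deleted. This proves the claim, and shows that the output has the required accuracy.

At most $N-1$ rounds delete an element. Initially $\delta\le5r/4$, so at most $\lceil N^{-1}\log_4(3/(2\varepsilon))\rceil$ rounds accept. Each round makes at most $2N+1\le3N$ steps. The total number of steps is at most

$$N+3N^2+3\log_4\frac3{2\varepsilon}.$$

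Each step uses at most $T+1$ evaluations. The result follows from (3.4) and Lemma 2.2. $\diamond$

**Note** The list $\mathcal N$ depends on the gradients only through $J^TJ$, and (4.1) has at most $6m+2$ variables. All other work on vectors in $\mathsf R^n$ consists of inner products and linear combinations, whose number is bounded independently of $n$.

**5. Lower Bounds for Problems with Unbounded Multipliers.** We now show that the exponent of $\kappa$ in Theorem 4.2 must grow linearly with $k$. We use a few quadratic constraints to describe all the paths from the root to the leaves of a large tree. One further constraint selects a leaf.

Fix integers $\ell\ge1$ and $K\ge2$. The variable is $z=(x_1,\dots,x_\ell,t_1,\dots,t_\ell)$. Here $t_j\in\mathsf R$, and $x_j$ has one coordinate for each word of length $j$ over $\{1,\dots,K\}$. Set $x_0=1$.

Let $D_j$ multiply the coordinate of the word $(a_1,\dots,a_j)$ by $a_j/K$. Let $C_j$ sum over the last letter, so that $\|C_j\|=\sqrt K$. For a unit vector $w$, consider the $4\ell+2$ constraints

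$$\|x_j\|^2-1\le0,\quad t_j^2-t_j\le0,\quad t_j-x_j^TD_jx_j\le0,\quad\|D_jx_j\|^2-t_j^2\le0\qquad(1\le j\le\ell),\tag{5.1}$$

$$\frac1{4K}\sum_{j=1}^\ell\|C_jx_j-x_{j-1}\|^2\le0,\tag{5.2}$$

$$\tfrac12-(w^Tx_\ell)^2\le0.\tag{5.3}$$

All Hessians have norm at most 2.

For a word $a$ of length $\ell$, define $z^a$ by taking $x_j^a$ to be the coordinate vector of $(a_1,\dots,a_j)$ and $t_j^a=a_j/K$. This point satisfies (5.1) and (5.2), and $\|z^a\|^2\le2\ell$. Let $\tau(z)$ be the maximum of zero and the left-hand sides of (5.1)–(5.3).

LEMMA 5.1. *If $w(a^*)^2\ge3/4$ for a word $a^*$, then $z^{a^*}$ is feasible, and*

$$\|z-z^{a^*}\|^2\le1.4\cdot10^5\,\ell^3K^3\,\tau(z)\qquad\text{for all } z.$$

**Proof** Feasibility is immediate. Write $\tau=\tau(z)$. The first two constraints in (5.1) give $\|x_j\|^2\le1+\tau$ and $t_j^2\le1+2\tau$. Hence

$$\|z-z^{a^*}\|^2\le14\ell\max\{1,\tau\}.\tag{5.4}$$

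We may therefore assume $\tau\le1$, in which case $-\tau\le t_j\le2$.

If $t_j\ge0$, then (5.1) gives

$$\|(D_j-t_jI)x_j\|^2\le t_j^2+\tau-2t_j(t_j-\tau)+t_j^2(1+\tau)=\tau(1+t_j)^2\le9\tau.$$

If $t_j<0$, the same quantity is at most $2\|D_jx_j\|^2+2t_j^2\|x_j\|^2\le8\tau$.

Choose the letter $a_j$ for which $a_j/K$ is nearest to $t_j$. Write $x_j=x_j'+x_j''$, where $x_j'$ is the part on the words ending in $a_j$. The other diagonal entries of $D_j$ are at least $1/(2K)$ from $t_j$, so $\|x_j''\|\le6K\sqrt\tau$.

The map $C_j$ is an isometry on vectors supported on the words ending in $a_j$. Setting $\rho_j=\|x_j-x_j^a\|$ and $\rho_0=0$, we obtain from (5.2)

$$\rho_j\le\|C_jx_j'-x^a_{j-1}\|+\|x_j''\|\le\rho_{j-1}+2\sqrt{K\tau}+(\sqrt K+1)\,6K\sqrt\tau\le\rho_{j-1}+14K^{3/2}\sqrt\tau.$$

With $\omega=\ell K^{3/2}\sqrt\tau$, it follows that

$$\rho_j\le14\omega,\qquad|t_j-t_j^a|=\|(D_j-t_jI)x_j^a\|\le3\sqrt\tau+2\rho_j\le31\omega.$$

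If $a=a^*$, these inequalities prove the lemma. Otherwise $|w(a)|\le1/2$, and (5.3) gives

$$\tfrac12-\omega^2\le\tfrac12-\tau\le\big(\tfrac12+14\omega\big)^2.$$

This forces $\omega\ge1/100$, and the conclusion follows from (5.4). $\diamond$

THEOREM 5.2. *Let $L,r>0$, $\ell\ge1$, $m\ge4\ell+2$, and $\varepsilon<1/2$. Suppose that $K=\lfloor\kappa^{1/3}/(80\ell)\rfloor\ge2$. There is a family of programs with quadratic data, in a common dimension, such that*

(i) *every member satisfies the assumptions of Section 1.2 with $\sigma=L/\kappa$, has $k\le4\ell+3$, and has a nonempty, unbounded Lagrange multiplier set;*

(ii) *every deterministic first-order method that attains error $\varepsilon r$ on all members makes at least $K^\ell/8$ evaluations on one of them.*

**Proof** Take (5.1)–(5.3) for each $w$ allowed in Lemma 5.1. Add variables $\xi\in\mathsf R^{m-4\ell-2}$, constraints $\gamma\xi_j\le0$, and the objective $\|\xi\|^2$. The solution is $(z^{a^*},0)$, and (1.2) holds everywhere with constant $(2\cdot10^5\ell^3K^3)^{-1}$.

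Replace each function $h(\cdot)$ by $\frac12Ls^2h(\cdot/s)$, where $s=r/\sqrt{2\ell}$, and start at the origin. The solution is now within distance $r$, the Hessians have norm at most $L$, and $M=0$. The growth constant is at least $L/(4\cdot10^5\ell^3K^3)\ge L/\kappa$.

At the origin, the gradients of the added constraints are orthogonal to each other and to the remaining $4\ell+3$ columns of $J$. For large $\gamma$ we thus have $k\le4\ell+3$. At the solution, both the objective and the active constraint (5.2) have zero gradient. The multiplier set therefore contains a ray. This proves (i).

For (ii), suppose that a method always makes at most $Q<K^\ell/8$ evaluations. Answer up to $Q$ evaluations as if $w$ were zero. Let $U$ be the span of the $x_\ell$-blocks of the evaluation points, and let $P_U$ be its projector. The answers are correct for every $w\perp U$.

Since $\sum_a\|P_Ux_\ell^a\|^2=\dim U\le Q$, more than half of the words satisfy $\|P_Ux_\ell^a\|^2\le1/4$. Two of these words, $a$ and $b$, have different first letters. Normalize $(I-P_U)x_\ell^a$ and $(I-P_U)x_\ell^b$. The resulting vectors $w$ are orthogonal to $U$ and satisfy the hypothesis of Lemma 5.1, with $a^*=a$ and $a^*=b$ respectively.

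The method receives the same answers, and returns the same point, on the two corresponding programs. Their solutions are at least $s\sqrt{2\ell}=r$ apart. On one of them the error is at least $r/2$. $\diamond$

For $7\le k\le m+1$, take $\ell=\lfloor(k-3)/4\rfloor$. If $\kappa\ge(40k)^6$, then $K\ge\kappa^{1/6}$. Programs of numerical rank deficiency at most $k$ therefore require $\kappa^{\Omega(k)}$ evaluations, however small the starting distance is.

We finish with two simpler observations. The first shows that the radius in (1.4) is within a factor $O(\kappa^2)$ of the best possible. The second shows that the cost of solving (4.1) reflects a computational obstruction that persists with full second-order information.

PROPOSITION 5.3.

(i) *There is an absolute constant $C$ such that, if $\kappa\ge C$ and the bound on $Mr$ in (1.4) is relaxed to $Mr\le C\sigma$, every deterministic first-order method needs at least $n$ evaluations to guarantee error less than $r$.*

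(ii) *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm attains error $r/(3n)$ on all programs with explicit rational quadratic data that satisfy Section 1.2 with $m=O(n)$ and $\kappa=44n$.*

**Proof** For (i), let $\chi(t)=(t-1)^2(1+2t+2t^2)$. Then $\chi(t)\ge(t-1)^2/2$ and $\chi'(0)=0$. For a unit vector $w$, take $g_i\equiv-1$, $x^0=0$, and

$$f(x)=\sigma\big(\|x\|^2-(w^Tx)^2\big)+2\sigma r^2\chi(w^Tx/r).$$

Condition (1.2) holds with $x^*=rw$. On $\mathcal B$ the Hessian has norm $O(\sigma)$ and Lipschitz constant $O(\sigma/r)$. Evaluations at points orthogonal to $w$ do not depend on $w$. After fewer than $n$ evaluations answered in this way, some pair $\pm w$ remains possible, and the two solutions are $2r$ apart.

For (ii), take a circuit of NAND gates with $n$ wires and exactly one satisfying assignment, and let $z^*$ be the vector of wire values. Use $f=0$. Impose $z_i^2-z_i=0$ for each wire, $z_l+z_iz_j-1=0$ for each gate, and $z_{\rm out}-1=0$, each as two inequalities.

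Let $\tau$ be the largest violation at $z$, and let $\hat z$ be a nearest point of $\{0,1\}^n$. Then $|z_i-\hat z_i|\le\min\{2\tau,\sqrt\tau\}$. If $\tau\le1/10$, the integer residuals at $\hat z$ have absolute value below 1. Hence $\hat z=z^*$ and $\|z-z^*\|^2\le n\tau$. Otherwise $\|z-z^*\|^2\le2n\tau+2n\le22n\tau$.

The assumptions thus hold with $L=2$, $\sigma=1/(22n)$, $x^0=0$, and $r=n$. A point with error at most $1/3$ rounds to $z^*$. By [17], finding unique satisfying assignments in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$. $\diamond$

**6. Conclusions.** With Lipschitz Hessians and known constants, the quadratic growth condition suffices for deterministic first-order convergence from an explicit neighborhood. The evaluation bound is independent of the number of variables and remains valid as the program approaches a degenerate one. For fixed $m$, fixed $k\ge7$, and large $\kappa$, the worst-case cost of numerical rank deficiency at most $k$ is an additive term $\kappa^{\Theta(k)}$. The remaining cost matches the strongly convex lower bound up to a factor $O(\log\kappa)$.

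We have not determined the constant in the exponent, which our bounds place between about $1/12$ and $6$. Theorem 5.2 does not cover randomized methods. The algorithm establishes a complexity bound, and we make no claim about its behavior in floating-point arithmetic.
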